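# Stabilization with a continuous flow under a Lie bracket Lyapunov condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** We construct discontinuous stationary feedbacks that stabilize globally and whose solutions are unique and depend continuously on the initial state. For a smooth affine system on $\mathbb R^n$ with drift and unconstrained controls, two assumptions suffice. The system must have a smooth control Lyapunov function once the Lie brackets of its control fields are admitted as extra inputs, and some smooth combination of the control fields must have no zeros. Brockett's condition is not needed, even with two controls. The feedback need not be locally bounded, and in general it cannot be. Under the Lie rank condition it is locally bounded for systems without drift and for their force-controlled versions. We also prove that a nonlinear system with compact control set is stabilizable in Filippov's sense if and only if it has a piecewise constant Filippov stabilizer without sliding modes.

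## 1. INTRODUCTION

Many controllable systems have no continuous stationary stabilizer [5], and a discontinuous feedback understood in Filippov's sense meets the same obstruction [11], [18]. Two remedies are in use. Time-dependent feedbacks [9], [14] give solutions that are unique and vary continuously with the initial state, but they need a clock. Discontinuous stationary feedbacks exist in great generality as piecewise analytic [19], sampled [7], patchy [1] or repulsive [17] laws. These constructions do not give continuous dependence: nearby states may be sent to the origin by different routes. For special normal forms, such as chained systems, this can be avoided by the familiar two-phase strategy in which all trajectories first merge into one curve. Nikitin [16] builds a stabilizer from Pontryagin extremals, regarded as rays of light. He requires that the control be single valued on their Lagrangian manifold, or that the rays cross the switching surface transversally. Extremal rays, however, form caustics; see [6] for the nonholonomic integrator.

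We give up optimality and ask when the state space can be filled by a continuous family of trajectories that meet only at the origin. For a compact control set, this can be done with transversal switching exactly when a smooth control Lyapunov function exists (Theorem 3.4). Our main result, Theorem 3.5, shows that tangential switching gives much more. For an affine system with drift, unconstrained controls and a nowhere zero combination of the control fields, the Lie brackets of those fields may be counted as inputs in the Lyapunov inequality. The resulting control is integrable along trajectories away from the origin, but Theorem 3.1 shows that it cannot always be locally bounded. Under the rank condition we obtain locally bounded feedbacks for driftless systems, where the closed loop is topologically conjugate to $\dot x=-x$ (Theorem 3.8), and for nonholonomic systems controlled by forces (Theorem 3.9).

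Lyapunov inequalities containing brackets were used by Motta and Rampazzo [15] to prove asymptotic controllability. Without brackets, Theorem 3.5 follows from Artstein's theorem [2]. Time-dependent extremal selections with a continuous flow appear in [4]. We use the damping control of [12], backstepping, and a form of Coron's principle [10] that generic feedbacks have no singular trajectories. The step we believe to be new is to flatten the Lyapunov function along one control direction and to reverse this direction from one thin layer to the next. When Brockett's condition fails, the closed loop necessarily has further Filippov solutions, and no robustness to measurement errors is claimed.

## 2. PRELIMINARIES

We study the system
$$\dot x=f(x,u),\qquad x\in\mathbb R^n,\quad u\in\Omega, \tag{1}$$
where $f$ is smooth ($C^\infty$) and $\Omega\subset\mathbb R^m$ is closed, and its affine case
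$$\dot x=b_0(x)+\sum_{i=1}^m u_ib_i(x),\qquad u\in\mathbb R^m,\quad b_0(0)=0. \tag{2}$$
Write $YW=\langle\nabla W,Y\rangle$ and $\nabla_bW=(b_1W,\dots,b_mW)$. Let $\mathcal L$ be the Lie algebra generated by $b_1,\dots,b_m$, without the drift. The *rank condition* means that $\mathcal L(x)=\mathbb R^n$ for all $x$. We shall use the assumption

**(A)** There is a smooth $a:\mathbb R^n\to\mathbb R^m$ such that $X=\sum a_ib_i$ has no zeros.

It holds if some $b_i$, $i\ge1$, has no zeros. Since vector bundles over $\mathbb R^n$ are trivial, it also holds if the span of the control fields has constant positive dimension.

Put $M=\mathbb R^n\setminus\{0\}$. For sets and functions on $M$, closedness, supports and local finiteness are relative to $M$. A *Lyapunov function* is continuous, proper and positive definite on $\mathbb R^n$, and smooth on $M$. An *arc* of a vector field is a solution on a nondegenerate time interval. A function *keeps its sign near* $x$ if it is nonnegative on a neighborhood of $x$ or nonpositive on a neighborhood of $x$. Recall that a smooth function $h\ge0$ satisfies on each compact set
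$$|\nabla h|^2\le Ch. \tag{3}$$

A *feedback* is a Borel map $k:M\to\Omega$. A *solution* is a continuous curve which, on the set of times where $x(t)\ne0$, is locally absolutely continuous and satisfies $\dot x=f(x,k(x))$ almost everywhere. If $k$ is bounded near the origin and $k(0)$ is chosen with $f(0,k(0))=0$, the solutions constructed below are ordinary Carathéodory solutions on $[0,\infty)$.

**Definition 1.** A feedback is a *well-posed stabilizer* if every initial state $x$ has a unique forward solution $\varphi_t(x)$, the map $(t,x)\mapsto\varphi_t(x)$ is defined and continuous on $[0,\infty)\times\mathbb R^n$, and the origin is stable and attracts every solution.

## 3. NECESSARY AND SUFFICIENT CONDITIONS

The degree argument of [13, §52] uses only the continuity of the flow. It gives the following necessary condition.

**Theorem 3.1.** *Suppose (1) has a well-posed stabilizer that is locally bounded on $M$. Let $\nu$ be a continuous vector field on a sphere centered at the origin, with $\langle\nu(x),f(x,u)\rangle>0$ for all $x$ on the sphere and all $u\in\Omega$. Then $\nu$ has degree $(-1)^n$.*

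**Proof.** There are no equilibria or periodic solutions in $M$. Hence $\varphi_t(x)-x$ has no zeros on the sphere for $t>0$, and its degree is independent of $t$. By continuity and stability the sphere is attracted uniformly, so this degree is $(-1)^n$. For small $t$, the bound on the feedback and compactness give $\langle\nu(x),\varphi_t(x)-x\rangle>0$. Thus $\nu$ has the same degree. **Q.E.D.**

For a driftless system with unconstrained controls no such $\nu$ exists, so the theorem imposes no restriction.

Our feedbacks are assembled from the following pieces. Let $W$ and $h\ge0$ be $C^1$ functions on $M$, and let $c$ be a regular value of both $W$ and $W+h$. Put $W_\theta=W+\theta h$ for $0\le\theta\le1$, and
$$L=\{W\le c<W+h\},\qquad L^*=\{h>0,\ W\le c\le W+h\}.$$
Suppose $L^*$ has compact closure in an open set $O\subset M$. Let $Y_\theta$ be vector fields on $O$, locally Lipschitz in $(\theta,x)$, and put $D_\theta=-Y_\theta W_\theta$. We call $L$ a *layer* if, for all $\theta$:

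- **(L1)** $D_\theta\ge0$ on $O$, and $|Y_\theta h|^2\le ChD_\theta$ on $L^*$;
- **(L2)** $Y_\theta(x)=Y_0(x)$ wherever $h(x)=0$;
- **(L3)** $D_\theta$ does not vanish identically on any arc of $Y_\theta$.

On $L^*$ define
$$\theta(x)=\frac{c-W(x)}{h(x)},\qquad Y(x)=Y_{\theta(x)}(x).$$

**Lemma 3.2.** *Through each $x\in L^*$ passes a unique maximal solution of $\dot x=Y(x)$ in $L^*$. It is defined on a compact time interval, on which $\theta$ increases strictly from $0$ to $1$. Let $\tau(x)$ be the time remaining until $\theta=1$, and put $\tau=0$ on $\{W+h\le c\}$. Then $\tau$ and the flow stopped at time $\tau$ are continuous on $\{W\le c\}$.*

**Proof.** Extend $Y$ to $O\cap\{h>0\}$ by using $Y_0$ where $\theta(x)<0$ and $Y_1$ where $\theta(x)>1$. The extension is locally Lipschitz. In $L^*$, differentiation of $W+\theta h=c$ gives
$$h\dot\theta=D_\theta. \tag{4}$$
By (L1) and (L3), $\theta$ increases strictly in $L^*$. For the same reason $W$ decreases strictly where $\theta\le0$, and $W+h$ decreases strictly where $\theta\ge1$. So solutions cross the two faces of $L^*$ instantly and in one direction.

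By (L1) and (4), $|\frac{d}{dt}\log h|^2\le C\dot\theta$. The Cauchy–Schwarz inequality shows that on an arc in $L^*$ of duration $T$,
$$\max h\le e^{\sqrt{CT}}\min h. \tag{5}$$
In particular, the edge $\{h=0\}$ cannot be approached in finite time in either direction.

We claim that for each $T>0$ there is $d(T)>0$ such that $\int D_\theta\,dt\ge d(T)$ on every arc in $L^*$ of duration $T$. Otherwise some sequence of such arcs has integrals tending to zero and converges uniformly to a curve $x(t)$. By (5), $h(x(t))$ is either always positive or always zero. In the first case $x(t)$ is an arc of $Y$ with $\theta$ constant, which is impossible. In the second case $\nabla h=0$ along it, and (L2) shows that it is an arc of $Y_0$ with $D_0=0$. This contradicts (L3).

Since $\int D_\theta\,dt=\int h\,d\theta\le\max h$, the durations of all arcs in $L^*$ are bounded. This proves the first assertions. Strict crossing of the face $\theta=1$ makes $\tau$ continuous where $h>0$. If $\tau(x)\ge T$, then (5) gives $d(T)\le e^{\sqrt{CT}}h(x)$. Hence $\tau(x)\to0$ as $h(x)\to0$. Since $Y$ is bounded, both $\tau$ and the stopped flow are continuous at the edge as well. **Q.E.D.**

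A *layering* is a decreasing sequence $K_j$, $j\in\mathbb Z$, of compact neighborhoods of the origin, with intersection $\{0\}$ and with interiors covering $\mathbb R^n$. For each $j$ we require a layer $L_j$ whose data satisfy $K_{j-1}\cap M=\{W\le c\}$ and $K_j\cap M=\{W+h\le c\}$. The layers form a locally finite partition of $M$, and their fields together define a field $Y$ on $M$. The boundaries $\partial K_j$ are the *switching surfaces*. They may touch one another.

**Theorem 3.3.** *For every layering, the equation $\dot x=Y(x)$ has all the properties in Definition 1. Each solution meets each switching surface at most once, and solutions do not merge in $M$.*

**Proof.** Joining the solutions of Lemma 3.2 gives a solution from every initial state. It enters each $K_j$ in finite time. If it reaches the origin, we continue it by zero.

We show that every $K_j$ is forward invariant for all solutions. Suppose a solution starts in $K_j$ and leaves it during a compact time interval. Let $i\le j$ be the largest index such that it stays in $K_{i-1}$ on this interval. Then there are $s<s'$ with $x(s)\in K_i$ and $x(t)\in L_i$ for $s<t\le s'$. Lemma 3.2, applied backward from $x(s')$, gives $x(s)\in L_i$, a contradiction.

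A solution starting in $L_j$ therefore stays there until it reaches $K_j$, and no solution leaves the origin. This proves uniqueness, stability and attraction.

By Lemma 3.2 and induction on $j\ge i$, the time of arrival in $K_j$ and the flow stopped at that time are continuous on $K_i$. The stopped flow differs from the full flow by at most $\operatorname{diam}K_j$, which tends to zero. So the full flow is continuous.

Since $\theta$ increases strictly, a solution passes from $\partial K_j$ into the interior of $K_j$ at once and stays there. Finally, a solution can arrive at $x\in M$ only through the layer $L_i$ for which $x\in\operatorname{int}K_{i-1}\setminus\operatorname{int}K_i$. Its past is therefore unique. **Q.E.D.**

The first application concerns transversal switching. For a system that is not affine, Artstein's theorem [2] turns a control Lyapunov function into a relaxed feedback. Neither relaxation nor sliding is needed.

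**Theorem 3.4.** *If $\Omega$ is compact, the following are equivalent for (1).*

*(a) Some feedback makes the origin globally asymptotically stable for Filippov solutions.*

*(b) Some Lyapunov function satisfies $\min_{u\in\Omega}\langle\nabla V(x),f(x,u)\rangle<0$ on $M$.*

*(c) There is a well-posed stabilizer, constant on each layer of a layering, whose solutions coincide with its Filippov solutions and cross all switching surfaces transversally.*

*If $f$ is affine in $u$ and $\Omega$ is a polytope, the values in (c) can be taken at its vertices.*

**Proof.** Clearly (c) implies (a).

Assume (a). By [8], a globally asymptotically stable upper semicontinuous differential inclusion with nonempty compact convex values has a smooth Lyapunov function whose derivative is negative along all its velocities at each $x\ne0$. Filippov velocities lie in the convex hull of $f(x,\Omega)$. This gives (b).

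Assume (b), and let $\ell$ be an integer power of $2$. Cover the shell $\{\ell\le V\le2\ell\}$ by open sets $O_1,\dots,O_p$, relatively compact in $M$, such that $\langle\nabla V,f(\cdot,u_i)\rangle\le-\kappa<0$ on $O_i$ for some constant $u_i\in\Omega$. In the polytope case take $u_i$ at a vertex. Choose smooth $\chi_i\ge0$ supported in $O_i$, whose sum is at most $1$ and equals $1$ on the shell.

Let $\varepsilon$ be small, with $\ell/\varepsilon$ an integer. For $c=2\ell,2\ell-\varepsilon,\dots,\ell+\varepsilon$ and $i=1,\dots,p$, put
$$W=V+\varepsilon(\chi_1+\dots+\chi_{i-1}),\qquad h=\varepsilon\chi_i,\qquad Y_\theta=f(\cdot,u_i).$$
For small $\varepsilon$ the levels are regular and $D_\theta\ge\kappa/2$ on $O_i$. Thus (L2) and (L3) hold, and (L1) follows from (3). The $p$ layers belonging to $c$ fill $\{c-\varepsilon<V\le c\}$. Treating all shells in this way gives a layering, and Theorem 3.3 applies.

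Let $x\in\partial K_j$. If the closure of $L_i$ contains $x$, then $x$ lies on $\partial K_{i-1}$ or on $\partial K_i$. Nested $C^1$ domains have the same outer normal at a common boundary point. Hence all Filippov velocities at $x$ point strictly into $K_j$. By upper semicontinuity, a defining function of $K_j$ decreases strictly along Filippov solutions near $x$. So in $M$ every Filippov solution meets the switching surfaces at isolated times, and it is a solution in our sense. Filippov solutions exist and our solutions are unique, so the two notions coincide. **Q.E.D.**

We turn to the main result, in which the switching surfaces may be tangent to all control fields.

**Theorem 3.5.** *Let the system (2) satisfy (A). Suppose there is a Lyapunov function $V_0$ such that, for every $x\ne0$,*
$$b_0V_0(x)<0\qquad\text{or}\qquad gV_0(x)\ne0\ \text{ for some }g\in\mathcal L. \tag{6}$$
*Then (2) has a well-posed stabilizer. It is smooth outside a closed subset of $M$ that each solution meets at most countably many times. Solutions do not merge in $M$, and the control is integrable on every compact time interval on which $x(t)\ne0$.*

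Condition (6) says that $V_0$ is a control Lyapunov function for the system in which the brackets of $b_1,\dots,b_m$ have their own inputs. Let $N\subset M$ be the open set where the second alternative holds. The proof needs two lemmas. The first provides a field whose trajectories avoid the relevant singular extremals of Pontryagin's principle.

**Lemma 3.6.** *The map $a$ in (A) can be chosen with the following properties.*

*(i) On each arc of $X$ in $N$, the function $XV_0$ has at most countably many zeros.*

*(ii) For each differentiable curve $(x(t),\nu(t))$ in $M\times\mathbb R^n$, there are at most countably many times at which $\nu$ is not orthogonal to $\mathcal L(x)$ and*
$$\dot x=X(x),\qquad \dot\nu=-\sum_i a_i(x)\,Db_i(x)^T\nu,\qquad \langle\nu,b_i(x)\rangle=0\quad(1\le i\le m). \tag{7}$$

**Proof.** On $M\times\mathbb R^n$ let $B_i=(b_i,-Db_i^T\nu)$ and $A=\sum a_iB_i$. Then $B_i\langle\nu,g\rangle=\langle\nu,[b_i,g]\rangle$. Let $\mathcal F$ be the countable family consisting of $V_0$, the functions $\langle\nu,b_i\rangle$, and all their iterated derivatives along the $B_i$. Write $B\phi=(B_1\phi,\dots,B_m\phi)$. We first choose $a$ so that, for all $\phi\in\mathcal F$ and all points $p=(x,\nu)$,
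$$B\phi(p)\ne0\quad\Longrightarrow\quad (A\phi,A^2\phi,\dots,A^{2n+1}\phi)(p)\ne0. \tag{8}$$

The maps $a$ satisfying (A) form a nonempty open set in the Whitney $C^\infty$ topology, which has the Baire property. Fix $\phi$ and a compact set on which $B\phi\ne0$. Property (8) on this set is an open condition, so it suffices to prove that it is dense.

Add to $a$ a small polynomial map of degree at most $2n$, multiplied by a cutoff equal to $1$ near the projection of the compact set. At a given $p$, choose $i$ with $B_i\phi(p)\ne0$ and an affine function $l$ with $l(x)=0$ and $Xl(x)=1$. The variation $\delta a_i=l^{k-1}$ does not change $A^j\phi(p)$ for $j<k$. To first order it changes $A^k\phi(p)$ by $(k-1)!\,B_i\phi(p)$. Thus the vector in (8) is a submersion with respect to the polynomial coefficients. It has $2n+1$ components and $p$ has only $2n$. By Sard's theorem, for almost all small coefficients it has no zero on the compact set. This proves (8).

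Now suppose (i) or (ii) fails on an uncountable set of times $T$. In case (i), lift the arc to an arc of $A$. In both cases we have a curve $p(t)$ with $\dot p=A(p)$ on $T$. For each $t\in T$ there is $\phi\in\mathcal F$ such that $B\phi\ne0$ at $p(t)$, while $\phi$ or $A\phi$ vanishes there:

- In case (ii), take a shortest nonzero iterated derivative of the functions $\langle\nu,b_i\rangle$ and omit its last differentiation.
- In case (i), take $\phi=V_0$ if $BV_0\ne0$. Otherwise apply the preceding rule to the functions $B_iV_0$.

One choice of $\phi$, and of which of the two functions vanishes, serves for uncountably many times. These times contain a nonempty set $T'$ without isolated points. If a smooth function vanishes at $p(t)$ for all $t\in T'$, then so does its derivative along $A$. Hence $A^k\phi$ vanishes there for every $k\ge1$, contrary to (8). **Q.E.D.**

Fix this $a$. Part (ii) will be used through the following observation. Suppose $U$ is smooth, $\nabla_bU(x)=0$, and $XU$ keeps its sign near $x$. Then $XU$ has a local extremum at $x$, so $\nabla(XU)(x)=0$. This reads
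$$\nabla^2U(x)\,X(x)=-\sum_i a_i(x)\,Db_i(x)^T\nabla U(x). \tag{9}$$
Thus $\nu=\nabla U$ satisfies (7) whenever a curve passes through such a point with velocity $X$. For velocity $-X$ the same holds after reversing time.

The second lemma flattens $V_0$ along $X$.

**Lemma 3.7.** *Let $F\subset N$ be closed in $M$. There are smooth functions $V$ on $M$, arbitrarily close to $V_0$ in the Whitney $C^1$ topology, such that $XV$ keeps its sign near every point of $F$.*

**Proof.** Put $q=XV_0$. Cover $F\cap\{q=0\}$ by the interiors of a locally finite family of compact flow boxes $Q_j\subset N$, $j\ge1$, with coordinates $(s,y)$ in which $X=\partial_s$. By Lemma 3.6(i) we may assume that $q\ne0$ on their end faces. Choose smooth $\rho_j\ge0$ supported in the interior of $Q_j$, with $\sum\rho_j\le1$ everywhere and $\sum\rho_j=1$ near $F\cap\{q=0\}$.

Let $\kappa_j(s)$ pass from $1$ to $0$ just before the final face, beyond the support of $\rho_j$. We arrange that $q\ne0$ on the compact part $E_j$ of $Q_j$ where this transition takes place. Let $\psi:\mathbb R\to[0,1]$ be smooth, supported in $[-1,1]$ and equal to $1$ near zero. Define
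$$e_j(s,y)=\kappa_j(s)\int^s\rho_j\,q\,\psi(q/\delta_j)\,ds',$$
with integration from the initial face. This function has compact support in the interior of $Q_j$.

The integrand is $O(\delta_j)$, and its first derivatives are bounded independently of $\delta_j$. The measure of $\{s:|q(s,y)|\le\delta\}$ is upper semicontinuous in $y$. By Lemma 3.6(i) it decreases to zero with $\delta$, and by Dini's theorem it does so uniformly in $y$. Therefore $e_j\to0$ in $C^1$ as $\delta_j\to0$.

Put $V=V_0-\sum e_j$. Then
$$XV=q\Big(1-\sum_j\rho_j\psi(q/\delta_j)\Big)-\sum_j r_j,$$
where $r_j=O(\delta_j)$ is supported in $E_j$. Take $\delta_j$ so small that $|r_j|\le2^{-j-1}|q|$, and that $\delta_j<|q|$ on each of the finitely many $E_i$ meeting $Q_j$. On $\bigcup E_i$ the bracket then equals $1$, so $XV$ has the sign of $q$. Elsewhere $XV$ is a nonnegative multiple of $q$. It vanishes near $F\cap\{q=0\}$, which proves the lemma. **Q.E.D.**

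**Proof of Theorem 3.5.**

*Step 1. Preparation.* By (6), the set $\{b_0V_0\ge0\}$ has a closed neighborhood $F\subset N$. Apply Lemma 3.7, with $V$ so close to $V_0$ that:

- $V$ is a Lyapunov function;
- $b_0V<0$ outside the interior of $F$;
- $\nabla V(x)$ is not orthogonal to $\mathcal L(x)$ for $x\in F$.

In particular $\nabla V\ne0$ on $M$. Choose a smooth $\mu:M\to[0,1]$, supported in $F$ and equal to $1$ near $\{b_0V\ge0\}$. Choose a smooth $\eta\ge0$, supported in $\{b_0V<0\}$ and positive on $\operatorname{supp}(1-\mu)$. Put
$$O_\pm=\operatorname{int}\{\pm\mu XV\le0\},\qquad Z=\{\nabla_bV=0,\ \eta=0\}.$$
The open sets $O_+$ and $O_-$ cover $M$. The set $Z$ is closed, and by (9) and Lemma 3.6(ii) it contains no arc of $X$.

There is a smooth $\chi:M\to[0,1]$ with
$$\operatorname{supp}\chi\subset O_+,\qquad \operatorname{supp}(1-\chi)\subset O_-,\qquad X\chi=0\ \text{ near }Z. \tag{10}$$
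Indeed, each point has a small flow box, contained in $O_+$ or in $O_-$, whose end faces miss $Z$. In it take a bump function of the form $\rho(s)\tilde\rho(y)$, positive at the point, with $\rho$ constant except near the end faces. Its derivative along $X$ vanishes near $Z$. Select a locally finite family of these bumps with positive sum. Let $\chi$ be the sum of those assigned to $O_+$, divided by the total sum.

*Step 2. The layers.* Let $\ell$ be an integer power of $2$ and put $Q=\{\ell/2\le V\le4\ell\}$. Let $\varepsilon$ be small, with $\ell/\varepsilon$ an integer. For $c=2\ell,2\ell-\varepsilon,\dots,\ell+\varepsilon$, split $\{c-\varepsilon<V\le c\}$ into two parts with the data
$$(+)\quad W=V,\ \ h=\varepsilon\chi;\qquad\qquad(-)\quad W=V+\varepsilon\chi,\ \ h=\varepsilon(1-\chi).$$
On $O=O_\pm\cap\operatorname{int}Q$, with the corresponding sign, put
$$Y_\theta=\delta\Lambda_\theta\,b_0\pm\mu X-\sum_i(b_iW_\theta)\,b_i,\qquad \Lambda_\theta=|\nabla_bW_\theta|^2+\eta. \tag{11}$$
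Choose $\delta>0$ so that $\delta|b_0W_\theta|\le1/2$ on $Q$ for all small $\varepsilon$. Since $\nabla W_\theta=\nabla V+O(\varepsilon)$, the following hold on $Q$ for small $\varepsilon$, with positive constants independent of $\varepsilon$:

- $b_0W_\theta\le-c_1$ on $\operatorname{supp}\eta$;
- $\Lambda_\theta\ge c_2$ on $\operatorname{supp}X\chi$, by (10);
- $\nabla W_\theta\ne0$, and on $F$ it is not orthogonal to $\mathcal L(x)$.

On $O$ we have $\mp\mu XV\ge0$. Consequently, for some $c_3>0$ and all small $\varepsilon$,
$$D_\theta\ge\tfrac12|\nabla_bW_\theta|^2+\delta c_1\eta-\varepsilon|X\chi|\ge c_3\Lambda_\theta.$$
The second item and (11) also give $|Y_\theta\chi|\le C|\nabla\chi|\sqrt{\Lambda_\theta}$. With (3), applied to $\chi$ and to $1-\chi$, this proves (L1). Condition (L2) holds because $\nabla h=0$ wherever $h=0$.

Consider a point where $\Lambda_\theta=0$. Near it $\mu=1$ and $X\chi=0$, so $XW_\theta=XV$ keeps its sign. At the point itself $Y_\theta=\pm X$ and $D_\theta=0$. By (9) and Lemma 3.6(ii), applied to $\nu=\nabla W_\theta$, an arc of $Y_\theta$ meets such points at most countably many times. This proves (L3). Treating all shells in this way, we obtain a layering and its field $Y$.

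On each layer put $\lambda(x)=\delta\Lambda_{\theta(x)}(x)$, and let $\Gamma=\{\lambda=0\}$. The preceding argument also applies to a solution of $Y$ within a layer, with $\nu=\nabla W+\theta(x)\nabla h$, because (4) gives $\dot\theta=0$ on $\Gamma$. So every solution of $Y$ meets $\Gamma$ at most countably many times.

*Step 3. Restoring the drift.* Off $\Gamma$ define
$$k(x)=\frac{\pm\mu(x)a(x)-\nabla_bW_\theta(x)}{\lambda(x)},\qquad\theta=\theta(x), \tag{12}$$
where the derivatives are taken with $\theta$ fixed. The closed-loop field is then $Y/\lambda$. The union of $\Gamma$ and the switching surfaces is closed in $M$, and $k$ is smooth outside it.

On $\Gamma$ we choose $k$ so that no solution can linger there. Let $x\in\Gamma$. Among the iterated derivatives of $b_1W_\theta,\dots,b_mW_\theta$ along the $b_i$, take a shortest one that is nonzero at $x$ for $\theta=\theta(x)$. Omit its last differentiation, and then substitute the function $\theta(\cdot)$ for $\theta$. The result is a smooth function $G$ on $\{h>0\}$ with $G(x)=0$. Moreover $\nabla_bG(x)\ne0$, because $\nabla_b\theta=-\nabla_bW_\theta/h$ vanishes at $x$.

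There are countably many such functions for each layer. Enumerate them, and assign to $x$ the first one with $G(x)=0$ and $\nabla_bG(x)\ne0$. Let $k(x)$ be the control of least norm for which $(b_0+\sum k_ib_i)G(x)=1$. This defines a Borel feedback. An absolutely continuous function has zero derivative almost everywhere on its zero set. Therefore every solution of the closed loop spends a null set of times in $\Gamma$.

Let $x(s)$ solve $dx/ds=Y$ in $M$, and put $t=\int\lambda(x(s))\,ds$. Since $\lambda>0$ almost everywhere along the solution, this function has a locally absolutely continuous inverse. In the time $t$ we obtain a solution of the closed loop that tends to the origin. If it arrives in finite time, we continue it by zero. The integral $\int|k|\,dt=\int\lambda|k|\,ds$ is finite on compact intervals before arrival.

Conversely, let $x(t)$ solve the closed loop in $M$ on a compact interval. Then $\dot x=Y/\lambda$ almost everywhere. By (L3) the fields $Y_\theta$ have no zeros, so $|Y|$ is bounded below on compact subsets of $M$. Hence $1/\lambda(x(t))$ is integrable, and the substitution $s=\int dt/\lambda$ turns $x$ into a solution of $Y$. Uniqueness in $M$, absence of merging and invariance of the sets $K_j$ now follow from Theorem 3.3. Invariance gives stability and uniqueness at the origin.

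It remains to prove continuity. Stop the flow of $Y$ on $K_j$, and replace $\lambda$ by $1$ there. Before it stops, a solution meets the switching surfaces only finitely many times. By dominated convergence, $t(s,x)=\int_0^s\lambda\,ds'$ is continuous in $(s,x)$. It increases strictly to infinity in $s$, so its inverse is continuous too. Thus the closed-loop flow stopped on $K_j$ is continuous. Letting $j\to\infty$, as in Theorem 3.3, completes the proof. **Q.E.D.**

As an illustration, consider
$$\dot x_1=u_1,\qquad\dot x_2=u_2,\qquad\dot x_3=x_1u_2,\qquad\dot x_4=x_3.$$
This system violates Brockett's condition, and $\mathcal L$ spans only the first three directions. Take $V_0=x_1^2+x_2^2+(x_3+x_4)^2+x_4^2$. Where its first three partial derivatives vanish and $x\ne0$, we have $b_0V_0=-2x_4^2<0$. So Theorem 3.5 applies.

Under the rank condition no Lyapunov function has to be found.

**Theorem 3.8.** *Assume (A) and the rank condition. Then (2) has a well-posed stabilizer for every drift $b_0$. If $b_0=0$, the stabilizer can be chosen so that $|k|$ is below any prescribed positive continuous function on $M$, and so that*
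$$\varphi_t(H(y))=H(e^{-t}y)$$
*for some homeomorphism $H$ of $\mathbb R^n$ with $H(0)=0$.*

**Proof.** Condition (6) holds with $V_0=|x|^2/2$. In the construction we may take $F=M$, $\mu=1$, $\eta=0$ and $|\nabla V-x|\le|x|/2$.

If $b_0=0$, then (11) is already a closed-loop field, with control $\pm a-\nabla_bW_\theta$, and Step 3 is unnecessary. Multiplying the fields of a layer by a positive constant preserves (L1)–(L3). So we can meet the prescribed bound and also arrange that $|Y(x)|\le|x|$.

Nonzero solutions then exist in $M$ for all real $t$, and each orbit meets $\{V=1\}$ exactly once. For $t>0$ the map $\varphi_t$ is a continuous bijection of $\mathbb R^n$, hence a homeomorphism by invariance of domain. The flow is therefore continuous for negative times too.

For a unit vector $z$, let $\sigma(z)$ be the unique point of $\{V=1\}$ on the ray through $z$. Put $H(e^{-t}z)=\varphi_t(\sigma(z))$ and $H(0)=0$. This is a bijection. It is continuous, including at zero, because $\{V=1\}$ is attracted uniformly. Invariance of domain finishes the proof. **Q.E.D.**

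For the nonholonomic integrator, with $b_1=\partial_1$ and $b_2=\partial_2+x_1\partial_3$, the flattened function can be written down. Take $X=b_1$ and
$$V=\tfrac12(x_2^2+x_3^2)+\phi(x_1^2-x_2^2-x_3^2),$$
where $\phi(s)=se^{-1/s}$ for $s>0$ and $\phi(s)=0$ otherwise. The trajectories zigzag along $X$. Where a switching surface is tangent to both control fields, they can cross it in a cusp. A Filippov solution may stop at such a cusp, which reconciles the theorem with [11], [18].

Now add the drift $b_0=|x|^2\partial_3$. The field $\nu=(0,-x_1,1)$ has degree zero, and $\langle\nu,f(x,u)\rangle=|x|^2>0$ on $M$. By Theorems 3.8 and 3.1, this system has a well-posed stabilizer but no locally bounded one. So the unboundedness in (12) cannot be removed in general.

We finish with mechanical systems. A nonholonomic system actuated in all its admissible directions has the normal form [3]
$$\dot x=\sum_{i=1}^m v_ib_i(x),\qquad\dot v=u,\qquad v,u\in\mathbb R^m. \tag{13}$$
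Its control fields commute, and it violates Brockett's condition when $m<n$ and the vectors $b_i(0)$ are independent. It is then not covered by Theorem 3.5. The next result shows in particular that (6) is not necessary.

**Theorem 3.9.** *If $b_1,\dots,b_m$ satisfy (A) and the rank condition, then (13) has a well-posed stabilizer on $\mathbb R^{n+m}$ that is bounded on bounded sets and tends to zero at the origin.*

**Proof.** Take $X,V,O_\pm,Z,\chi$ as in the proof of Theorem 3.8. Then $V$ is $C^1$ on $\mathbb R^n$ and $\nabla V(0)=0$. Complete $a(x)$ to a smooth invertible matrix and change $v$ accordingly, so that $b_1=X$. The span of the $b_i$ is unchanged.

Choose smooth functions $\alpha\le0\le\beta$ on $\mathbb R^n$ with $\{\beta>0\}=O_+$ and $\{\alpha<0\}=O_-$. Then $rXV\le0$ for all $r\in[\alpha,\beta]$. Choose a smooth $\zeta\ge0$ on $M$ that vanishes near $Z$ and is positive on $\operatorname{supp}X\chi$. Let it decay so fast at the origin that $\zeta\nabla_bV$ extends smoothly by zero.

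Put $w=v+\zeta\nabla_bV$. We use $(x,w)$ as coordinates and $\dot w$ as the control. Let $r$ be the point of $[\alpha(x),\beta(x)]$ nearest to $w_1$, let $\mathbf e$ be the first basis vector of $\mathbb R^m$, and put
$$z=w-r\mathbf e,\qquad E=V(x)+\tfrac12|z|^2.$$
The function $E$ is $C^1$, proper and positive definite. Its only critical point is the origin. For $x\ne0$ put
$$\omega=\frac{(r-\alpha)\dot\beta+(\beta-r)\dot\alpha}{\beta-\alpha},$$
and put $\omega=0$ for $x=0$. Here $\dot\alpha,\dot\beta$ are derivatives along (13) and do not involve the control. Then
$$\frac d{dt}\tfrac12|z|^2=\langle z,\dot w\rangle-z_1\omega.$$

Fix an integer power $\ell$ of $2$, and let $Q=\{\ell/2\le E\le4\ell\}$. Let $\psi(x)\in[0,1]$ be smooth, zero near $x=0$, and equal to $1$ for $|x|\ge\delta$. Divide the shell $\{\ell\le E\le2\ell\}$ as in Step 2, with $E$ and $\psi\chi$ in place of $V$ and $\chi$. Then $W_\theta=U_\theta(x)+|z|^2/2$, where $\nabla U_\theta=\nabla V+O(\varepsilon)$. Let $O$ be the part of the interior of $Q$ where $x\in O_\pm$ or $|x|<2\delta$. Define $Y_\theta$ by the control
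$$\dot w=-z+\psi(x)\big[-\nabla_bU_\theta+(\gamma-r+\omega)\mathbf e\big], \tag{14}$$
with $\gamma=\beta$ for the sign $+$ and $\gamma=\alpha$ for the sign $-$. These fields are locally Lipschitz and satisfy (L2).

On the part of $Q$ where $|x|\le2\delta$, we have $|z|^2\ge\ell/2$ for small $\delta$. The functions $\nabla V,\alpha,\beta,\nabla\alpha,\nabla\beta$ vanish at $x=0$. So $D_\theta-|z|^2$ is as small as we please there, if first $\delta$ and then $\varepsilon$ are small. Thus $D_\theta\ge\ell/4$ on this part, which gives (L1) by (3).

Where $|x|\ge2\delta$, substituting $v=r\mathbf e+z-\zeta\nabla_bV$ gives
$$D_\theta=|z|^2-z_1(\gamma-r)-rXU_\theta+\zeta\langle\nabla_bV,\nabla_bU_\theta\rangle.$$
Here $z_1(\gamma-r)\le0$, since $\gamma\in[\alpha,\beta]$. On this compact region, $|\nabla_bV|$ is bounded below on $\operatorname{supp}\zeta$, and $\zeta$ is bounded below on $\operatorname{supp}X\chi$. Hence for some $c_4>0$ and all small $\varepsilon$,
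$$D_\theta\ge|z|^2+|rXV|+c_4\zeta,\qquad |Y_\theta\chi|\le C|\nabla\chi|\sqrt{D_\theta}.$$
This proves (L1).

Suppose $D_\theta=0$ on an arc. Then $|x|>2\delta$, and $z$, $\zeta$ and $rXV$ vanish along it. Therefore $\dot x=rX$, and $XU_\theta=XV$ near $x(t)$. For $i\ge2$ we have $w_i=0$, so (14) gives $b_iU_\theta=0$. There are two cases.

- If $r\ne0$ at some time, then $\nabla_bU_\theta$ vanishes along an arc of $X$. This contradicts (9) and Lemma 3.6(ii).
- If $r\equiv0$, then $w_1=0$, $\dot x=0$ and $\omega=0$, so (14) gives $\gamma=XV$. But $\gamma>0\ge XV$ for the sign $+$, and $\gamma<0\le XV$ for the sign $-$.

Thus (L3) holds, and Theorem 3.3 gives a well-posed stabilizer.

Finally, on each shell take $\varepsilon$ so small that $\varepsilon|\nabla_b(\psi\chi)|\le\ell$. Since $|\omega|\le|\dot\alpha|+|\dot\beta|$, the control (14) is bounded on bounded sets and tends to zero at the origin. The same then holds for $u$. **Q.E.D.**
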